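# Minimax Quantile Estimation under Arbitrary Bounded Designs in a Hybrid Model of Functional and Varying Coefficient Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quantile regression with a functional linear term and varying coefficients when the curve and the scalar covariates may depend on each other in any way. The covariates are bounded, and the parameters lie in a known class with coefficient smoothness above $1/2$ and slopes bounded in $L^2$. The error densities are unknown and may differ between observations. They are bounded, bounded away from zero at the quantile, and have a bounded Hölder continuous derivative.

We show that, for every design, each linear estimator of Gaussian regression has a quantile counterpart whose risk is larger by at most a constant factor. The quantile and Gaussian minimax risks are therefore of the same order, uniformly over designs, for every linear functional on a symmetric convex class and every quadratic loss on an ellipsoid. For merely Lipschitz densities at most a factor $\log n$ is lost. The comparison fails for smoothness below $1/2$. As an application, we find the minimax rates for a family of designs whose canonical correlations tend to one. In that family at most one of the two components keeps its oracle $L^2$ rate.

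**Key words and phrases:** *Functional data analysis, varying coefficient, quantile regression, concurvity, minimax risk.*

**AMS Subject Classifications:** *Primary* **62G08**, *Secondary* **62C20**, **62R10**.

## 1 Introduction

Many studies record a curve together with a few scalar measurements on each unit. The functional linear model relates a response to the curve alone, and its optimal rates are known for means (Cai and Hall, 2006; Hall and Horowitz, 2007) and for quantiles (Kato, 2012). Shin (2009) added linear scalar effects. Peng et al. (2016) and Feng and Xue (2016) let these effects vary with an index, which gives the hybrid model

$$Y=\alpha_0(U)+X^T\alpha(U)+\int_I\beta(t)Z(t)\,dt+\varepsilon. \tag{1}$$

Ding, Zhang and Zhang (2018) proposed quantile estimation of (1) as an alternative to least squares. They showed that each component can be estimated at its oracle rate, that is, as fast as if the other were known. Their theory requires $\mathrm E(Z\mid U,X)=0$, a slope with coefficients decaying faster than $j^{-9.5}$, and varying coefficients with more than fourteen derivatives.

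In their application, $Z$ is the absorbance spectrum of a piece of meat, and $X$ and $U$ are its protein and water contents. Such spectra are recorded precisely because they predict these contents well. The two parts of (1) may then be almost collinear. This raises two questions. How well can the components be estimated under arbitrary dependence? And does quantile estimation remain as accurate as least squares?

For Gaussian errors, the minimax risk under a general design is known up to constants, both for linear functionals (Donoho, 1994) and for quadratic losses on ellipsoids (Pathak et al., 2024). For quantiles, the results we know need a regular design. This is so for varying coefficient models (Wang et al., 2009; Kai et al., 2011), and for the equivalence of quantile and mean backfitting proved by Lee et al. (2010). Brown et al. (2008) and Cai and Zhou (2009) reduce median regression to Gaussian regression by binning, using equally spaced points and identically distributed errors. Grama and Nussbaum (2002) obtain asymptotic equivalence for a known error family. The obstacle to a general theory is that each quantile score carries an unknown density factor. Each density is sampled only once, and a curve may have no close neighbours to pool with.

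This paper answers both questions for bounded covariates, under the smoothness conditions of Section 3. First, we show that any weighted sum $\sum_i a_iQ_i$ of the conditional quantiles can be estimated with mean squared error of order $\sum_i a_i^2$, exactly as for Gaussian means. The constant does not depend on the design, the weights or $n$. No condition on eigenvalues, orthogonality, identifiability or error moments is needed. Second, we deduce that the quantile and Gaussian minimax risks have the same order for each individual design. Third, we compute these risks in an ill-posed spectrometric model.

The estimator borrows several known devices:

- balancing weights (Hirshberg and Wager, 2021), chosen predictably as in Deshpande et al. (2018);
- online gradient steps with adaptive scaling (Zinkevich, 2003; Duchi et al., 2011) and averaging (Polyak and Juditsky, 1992);
- the kernel estimate of a density-weighted Gram matrix (Powell, 1991).

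The new device is a bandwidth that is an operator determined by the design. It is similar in spirit to the multiresolution truncations of Robins et al. (2008).

Section 2 describes the estimator, and Section 3 states its minimax properties. Section 4 treats the spectrometric model, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 Model

Fix $\tau\in(0,1)$ and $n\ge2$. Write $W=(U,X,Z)\in[0,1]\times\mathbb R^p\times L^2(I)$ and $\vartheta=(\alpha_0,\dots,\alpha_p,\beta)$. We observe

$$Y_i=Q_\vartheta(W_i)+\varepsilon_i,\qquad Q_\vartheta(W)=\alpha_0(U)+X^T\alpha(U)+\langle\beta,Z\rangle,\qquad i=1,\dots,n. \tag{2}$$

Given the design, the errors are independent with $\tau$th quantile zero. The design is either fixed, or an independent sample from a law $P$. Let $\mu_n=\sum_i\delta_{W_i}$. We put $\mu=\mu_n$ in the first case and $\mu=nP$ in the second.

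Let $e_1=1$ and $e_j(u)=\sqrt2\cos\{(j-1)\pi u\}$ for $j\ge2$, and let $\|g\|_{(r)}^2=\sum_jj^{2r}\langle g,e_j\rangle^2$. Fix $q_0>1/2$, and let $\mathbb G$ be the Hilbert space with norm

$$\|\vartheta\|^2=\sum_{k=0}^p\|\alpha_k\|_{(q_0)}^2+\|\beta\|_{L^2}^2 .$$

Then $Q_\vartheta(W)=\langle\vartheta,x(W)\rangle$ for an element $x(W)\in\mathbb G$ with

$$\|x(W)\|^2\le2(1+|X|^2)\sum_jj^{-2q_0}+\|Z\|^2 .$$

Write $x_i=x(W_i)$ and $Q_i=Q_\vartheta(W_i)$.

### 2.2 Estimation

We first estimate $L(a)=\sum_ia_iQ_i$ for given $a\in\mathbb R^n$. By homogeneity we may take $|a|=1$. The covariates and parameters will be bounded, so after rescaling $x_i$, $\vartheta$ and $Y_i$ we may also take $\|x_i\|\le1$ and $\|\vartheta\|\le1$.

Let $\psi(s)=\tau-1\{s<0\}$, and let $f_i$ be the density of $\varepsilon_i$. For a preliminary fit $\hat Q_i$, the mean of $\psi(Y_i-\hat Q_i)$ is about $f_i(0)(Q_i-\hat Q_i)$. The weights $a_i/f_i(0)$ would be suitable, but they cannot be estimated. It is enough, however, to find weights $w_i$ for which $\sum w_if_i(0)x_i$ is close to $\sum a_ix_i$. We track an estimate $v_t$ of the difference and choose each new weight to reduce it.

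Draw a uniformly random permutation $(i_1,\dots,i_n)$, and write $x_{(t)},Y_{(t)},a_{(t)}$ for the quantities with index $i_t$. Put $m=\lfloor n/2\rfloor$, $v_1=\hat\vartheta_1=0$ and $\Omega_0=1$. For $t=1,\dots,m+1$, perform Steps 1–3.

**Step 1.** Compute

$$A_t=2\,\mathrm{Id}+\sum_{s\ge t}x_{(s)}\otimes x_{(s)},\qquad B_t=A_t^{-1/2},\qquad w_t=\eta\langle B_tv_t,x_{(t)}\rangle,$$

$$\Omega_t=\Omega_{t-1}+w_t^2,\qquad u_t=\big(|w_t|/\sqrt{\Omega_t}\big)^{1/2}.$$

**Step 2.** With the residual $\hat\varepsilon_t=Y_{(t)}-\langle\hat\vartheta_t,x_{(t)}\rangle$, define

$$k_t(r)=\frac1{\delta r}\Big(1-\frac{|\hat\varepsilon_t|}{\delta r}\Big)_+,\qquad H_t=k_t(\max\{B_t,u_t\}).$$

That is, $H_t$ multiplies an eigenvector of $B_t$ with eigenvalue $r$ by $k_t(\max\{r,u_t\})$.

**Step 3.** With $\Pi$ the projection on the unit ball of $\mathbb G$, update

$$v_{t+1}=v_t+a_{(t)}x_{(t)}-w_tH_tx_{(t)},\qquad \hat\vartheta_{t+1}=\Pi\big(\hat\vartheta_t+u_t^2\psi(\hat\varepsilon_t)x_{(t)}\big).$$

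**Step 4.** Return

$$\hat L(a)=\frac{2n}{m(m+1)}\sum_{t=1}^m\hat S_t,\qquad \hat S_t=\sum_{s\le t}w_s\big\{\psi(\hat\varepsilon_s)+\langle H_sx_{(s)},\hat\vartheta_s\rangle\big\}. \tag{3}$$

Now let $\Theta$ be a parameter class. Let the target be $T\vartheta$, where $T$ is linear, bounded on $\Theta$, and takes values in a separable Hilbert space $\mathbb K$. Examples are $\alpha_k(u_0)$, the whole function $\alpha_k$ or $\beta$, and the prediction at a new curve. Define

$$\mathcal L(\mu)=\inf_{a\in L^2(\mu;\mathbb K)}\Big\{\sup_{\vartheta\in\Theta}\Big\|T\vartheta-\int aQ_\vartheta\,d\mu\Big\|^2+\int\|a\|^2d\mu\Big\}. \tag{4}$$

For a fixed design, this is the smallest worst-case risk of a linear estimator $\sum_ia(W_i)Y_i$ under standard normal errors. Let $a$ be the minimizer for $\mu_n$, which is unique by strong convexity. Let $(g_l)$ be an orthonormal basis of the span of $a(W_1),\dots,a(W_n)$. Our estimator is

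$$\hat T=\sum_l\hat L(a^l)\,g_l,\qquad a^l_i=\langle a(W_i),g_l\rangle. \tag{5}$$

**Remark 1** In directions that the design measures well, bias in the density estimate is costly, and $B_t$ gives a small bandwidth. Poorly measured directions can be very numerous, so variance is costly there, and $B_t$ gives a large bandwidth. The floor $u_t$ controls the variance contributed by heavily weighted observations.

### 2.3 Tuning parameter and bandwidth selection

Let $c_0,c_1,c_2$ be the constants of condition C3 below, after the rescaling. We take $\delta=\min\{1,c_0/(8c_2)\}$, and $\eta$ equal to the constant given by Lemma A.4. Neither depends on $n$, the design or the target. All vectors in the recursion lie in the span of the $x_i$, so (3) needs at most $n$ eigendecompositions of $n\times n$ matrices. The estimator (5) uses $\Theta$ but not $P$.

## 3 Minimax Properties

We use three conditions.

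(C1) $|X_i|\le K_1$ and $\|Z_i\|\le K_1$.

(C2) $\|\vartheta\|\le K_2$ for all $\vartheta\in\Theta$.

(C3) Given the design, $\varepsilon_i$ has $\tau$th quantile zero and a density $f_i\le c_1$ with $f_i(0)\ge c_0>0$. For some fixed $\gamma\in[0,1]$, all $y$ and all $t>0$,

$$|f_i(y+t)-f_i(y)|\le c_2t,\qquad |f_i(y+t)+f_i(y-t)-2f_i(y)|\le2c_2t^{1+\gamma}.$$

Put $\Lambda_n=1$ if $\gamma>0$, and $\Lambda_n=\log(n+2)$ if $\gamma=0$.

Let $z_\tau$ and $\varphi$ be the standard normal quantile and density. For lower bounds we assume $c_0<\varphi(z_\tau)$ and $c_1,c_2\ge1$, so that $N(-z_\tau,1)$ satisfies C3. Let $\mathcal R$ be the minimax value of $\mathrm E\|\hat T-T\vartheta\|^2$ over $\vartheta\in\Theta$ and all errors satisfying C3. Let $\mathcal R_N$ be the same quantity when the errors are known to be $N(-z_\tau,1)$, which is ordinary Gaussian regression. In both definitions the competing estimators may use the design law.

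**Remark 2** Condition C2 holds if the $\alpha_k$ lie in Hölder or Sobolev balls of any order $q>1/2$ and $\beta$ lies in a bounded subset of $L^2(I)$. One takes $1/2<q_0<\min(q,1)$. For $\gamma=0$, the last inequality in C3 follows from the one before it, and C3 is implied by the error condition of Ding et al. (2018). Normal, Student and Cauchy errors satisfy C3 with $\gamma=1$. Both the scale and the shape of the errors may depend on the covariates in an arbitrary way, within the bounds of C3.

**Theorem 1.** *Under C1–C3, for every $n\ge2$, every fixed design, every $a\in\mathbb R^n$ and every $\vartheta\in\Theta$,*

$$\mathrm E\Big\{\hat L(a)-\sum_{i=1}^na_iQ_\vartheta(W_i)\Big\}^2\le C\Lambda_n\sum_{i=1}^na_i^2, \tag{6}$$

*where $C$ depends only on $K_1,K_2,q_0,c_0,c_1,c_2$ and $\gamma$.*

Call $\Theta$ an ellipsoid if it is the unit ball of a Hilbert space continuously embedded in $\mathbb G$.

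**Theorem 2.** *Suppose that C1–C3 hold, with a fixed or a random design.*

*(i) The estimator (5) satisfies $\mathrm E\|\hat T-T\vartheta\|^2\le C\Lambda_n\mathcal L(\mu)$ for all $\vartheta\in\Theta$.*

*(ii) Suppose that either (a) $T$ is real valued and $\Theta$ is convex and symmetric about zero, or (b) $\Theta$ is an ellipsoid. Then $\mathcal L(\mu)\le22\,\mathcal R_N$, and hence*

$$\mathcal R_N\le\mathcal R\le C\Lambda_n\mathcal R_N. \tag{7}$$

*In case (a), moreover, $\omega^2/11\le\mathcal R\le C\Lambda_n\omega^2$, where*

$$\omega=\sup\Big\{T\vartheta:\ \vartheta\in\Theta,\ \int Q_\vartheta^2\,d\mu\le1\Big\}.$$

*The constant $C$ depends only on the quantities listed in Theorem 1.*

**Remark 3** The inequality $\mathcal L\le22\,\mathcal R_N$ belongs to the Gaussian theory of Donoho (1994) and Pathak et al. (2024). We include a short proof. The new part is the upper bound for quantiles.

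That upper bound uses only the representation $Q_i=\langle\vartheta,x_i\rangle$ with bounded $\vartheta$ and $x_i$. It therefore holds for quantile regression in a ball of any reproducing kernel Hilbert space with a bounded kernel. A product of Sobolev balls lies between two multiples of one ellipsoid, so (7) covers it too, with $C$ depending also on $p$.

The next result shows that the rates of Ding et al. (2018) need much less than orthogonality.

**Corollary 1.** *Suppose that C1–C3 hold, that the design is random, and that for some $c>0$,*

$$\mathrm EQ_\vartheta(W)^2\ge c\Big\{\sum_k\|\alpha_k\|_{L^2}^2+\mathrm E\langle\beta,Z\rangle^2\Big\}\quad\text{for all }\vartheta\in\mathbb G.$$

*(i) If $\Theta$ is a product of Hölder balls of order $q>1/2$ and a ball of $L^2(I)$, the risk for $\alpha_k(u_0)$, $0<u_0<1$, is $O(\Lambda_nn^{-2q/(2q+1)})$.*

*(ii) Let $\mathrm E(Z\otimes Z)$ have a complete system of eigenfunctions $\phi_j$ with eigenvalues $\lambda_j\ge cj^{-\beta_1}$. If $|\langle\beta,\phi_j\rangle|\le Cj^{-\beta_2}$ on $\Theta$, with $\beta_2>1/2$, the $L^2$ risk for $\beta$ is $O(\Lambda_nn^{-(2\beta_2-1)/(\beta_1+2\beta_2)})$.*

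In (ii) the class $\Theta$, and thus the basis defining it, is given to the estimator. Ding et al. (2018) estimate that basis.

The smoothness threshold $1/2$ cannot be lowered.

**Proposition 1.** *Let $U_i=i/n$. Let $\alpha_0$ range over a Hölder ball of order $q<1/2$, with the other components zero, and let $T\vartheta=n^{-1}\sum_i\alpha_0(U_i)$. Then $\mathcal R_N\le1/n$. However, for every $\gamma\in[0,1]$, there is $c>0$ such that $\mathcal R\ge cn^{-2q}$ for all large $n$.*

## 4 An application to spectrometric designs

Consider a constituent with centred concentration $X$, whose absorption spectrum changes shape with $U$. Let $U$ be uniform on $[0,1]$. Let $X$ be a bounded scalar, independent of $U$, with mean zero and variance one. For an orthonormal basis $(\phi_j)$ of $L^2(I)$, let

$$Z=\sum_{j\ge1}\big\{j^{-\kappa}Xe_j(U)+j^{-\nu}\xi_j\big\}\phi_j,\qquad \tfrac12<\kappa\le\nu. \tag{8}$$

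The $\xi_j$ are uniformly bounded, uncorrelated and independent of $(U,X)$, with mean zero and variance one.

Put $d=\nu-\kappa$. The correlation between $\langle Z,\phi_j\rangle$ and $Xe_j(U)$ is $(1+j^{-2d})^{-1/2}$, which tends to one when $d>0$. The model is identified, and $Z$ satisfies the moment and eigenvalue conditions of Ding et al. (2018). Their orthogonality condition fails.

Let the slopes satisfy $\sum_jj^{2s}\langle\beta,\phi_j\rangle^2\le1$ with $s>0$. Put $\bar s=s+\kappa$, which measures the smoothness that the functional term has as a function of $U$.

**Theorem 3.** *Consider the random design (8), with errors satisfying C3 for some $\gamma>0$. Let $q>1/2$.*

*(i) Let $\|\alpha_0\|_{(q)},\|\alpha_1\|_{(q)}\le1$, and put $q^*=\max(q,\bar s)$. The minimax risks under squared $L^2$ loss are*

$$\mathcal R(\alpha_1)\asymp n^{-\frac{2q}{2q+1}}+n^{-\frac{2q^*}{2q^*+2d+1}},\qquad 
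\mathcal R(\beta)\asymp n^{-\frac{2s}{2\bar s+1}}+n^{-\frac{2(q^*-\kappa)}{2q^*+2d+1}}. \tag{9}$$

*(ii) Let $\alpha_0,\alpha_1$ range over a Hölder ball of order $q$, and put $q^\circ=\max(q,\bar s-1/2)$. For $0<u_0<1$,*

$$\mathcal R(\alpha_1(u_0))\asymp n^{-\frac{2q}{2q+1}}+n^{-\frac{2q^\circ}{2q^\circ+2d+1}}. \tag{10}$$

*The estimator (5) attains these rates without knowing $\kappa$ or $\nu$. If $\gamma=0$, the same holds with an extra factor $\log n$ in the upper bounds.*

**Remark 4** The first term of each rate is the oracle rate. If $d=0$, both components attain it. If $d>0$, (9) gives three regimes.

| Condition | Component with its oracle $L^2$ rate |
|---|---|
| $\bar s\ge q(2d+1)$ | $\alpha_1$ only |
| $q\ge\bar s+2ds/(2\kappa+1)$ | $\beta$ only |
| otherwise | neither |

A component thus keeps its oracle rate exactly when the other is sufficiently smoother. If $\bar s\le q$, estimating $\alpha_1$ is as hard as a deconvolution problem of degree $d$, although $U$ and $X$ are observed without error.

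## 5 Conclusion

Under C1–C3 with $\gamma>0$, replacing Gaussian errors by a conditional quantile restriction costs only a constant factor in the problems of Theorem 2, whatever the dependence among the covariates. The attainable accuracy is the quantity (4), which is determined by the covariates and the parameter class.

We have not optimized the constant, derived a limit distribution or carried out a numerical study. We do not know whether the logarithmic factor for Lipschitz densities is necessary.

## Appendix

We first introduce notation for the proof of Theorem 1. The rescaling in Section 2.2 changes the constants of C3 by factors depending only on $K_1,K_2,q_0,\gamma$. So assume $|a|=1$, $\|x_i\|\le1$ and $\|\vartheta\|\le1$.

Let $\mathrm E_t$ denote expectation given the indices and responses used before time $t$. Let $\mathrm E_t^*$ condition on $i_t$ as well. Put

$$\Delta_t=\vartheta-\hat\vartheta_t,\qquad D_t=\langle\Delta_t,x_{(t)}\rangle,\qquad \sigma_t^2=\mathrm E_tw_t^2,\qquad \Omega=\Omega_{m+1}.$$

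Then $\|\Delta_t\|\le2$ and $\hat\varepsilon_t=\varepsilon_{(t)}+D_t$. The quantities $B_t,v_t,\Delta_t,\Omega_{t-1}$ are fixed under $\mathrm E_t$, and $w_t,u_t,D_t$ are fixed under $\mathrm E_t^*$. Under $\mathrm E_t$, the index $i_t$ is uniform on the $n-t+1\ge n/2$ unused indices. Hence $\mathrm E_ta_{(t)}^2\le2/n$, and

$$\|g\|_t^2:=\mathrm E_t\langle g,x_{(t)}\rangle^2=\frac{\langle g,(A_t-2)g\rangle}{n-t+1}. \tag{11}$$

We often drop the subscript $t$. Let $P_r$ be the spectral projection of $B_t$ on $(r,\infty)$, and let $\dot k$ be the derivative of $k$. If $w\ne0$, then $0<u\le1$ and

$$H=k(u)\,\mathrm{Id}+\int_u^1\dot k(r)P_r\,dr. \tag{12}$$

The operator $H$ is always multiplied by $w$, so times with $w=0$ need no separate treatment. For fixed $n$ the recursion stays bounded, so all expectations below are finite. Sums over $t$ run from $1$ to $m+1$ unless indicated. Until $\eta$ is fixed in Lemma A.4, we take $0<\eta\le1$, and the constants $c,C$ do not depend on $\eta$.

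**Lemma A.1.** *Let $f$ be the density of $\varepsilon_{(t)}$, and let $0<r\le1$. Then*

*(a) $|\mathrm E^*\psi(\hat\varepsilon)-f(-D)D|\le c_2D^2$ and $D\,\mathrm E^*\psi(\hat\varepsilon)\ge cD^2$;*

*(b) $0\le\mathrm E^*k(r)\le c_1$, $\ |\mathrm E^*k(r)-f(-D)|\le c_2\delta r$, and $\mathrm E^*k(r)^2\le C/r$;*

*(c) $|\mathrm E^*\dot k(r)|\le c_2\delta r^\gamma$ and $\mathrm E^*\dot k(r)^2\le C/r^3$.*

**Proof.** We have $\mathrm E^*\psi(\hat\varepsilon)=\int_{-D}^0f$. Part (a) follows because $f$ is Lipschitz, $f\ge c_0/2$ on $|y|\le c_0/(2c_2)$, and $|D|\le2$.

Part (b) follows from $\mathrm E^*k(r)=\int_{-1}^1(1-|y|)f(\delta ry-D)\,dy$ and $0\le k(r)\le1/(\delta r)$.

For (c), note that

$$\dot k(r)=\frac1{\delta r^2}\Big(\frac{2|\hat\varepsilon|}{\delta r}-1\Big)1\{|\hat\varepsilon|<\delta r\}.$$

This gives the second-moment bound. Since $\int_0^1(2y-1)\,dy=0$, it also gives

$$\mathrm E^*\dot k(r)=\frac1r\int_0^1(2y-1)\{f(-D+\delta ry)+f(-D-\delta ry)-2f(-D)\}\,dy.$$

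Now apply C3 and $\int_0^1|2y-1|\,y\,dy=1/4$. ∎

**Lemma A.2.** *(a) For $g\in\mathbb G$ and $r>0$,*

$$\|P_rg\|_t\le\|g\|_t,\qquad \|P_rg\|_t\le\sqrt{\frac2n}\,\frac{\|g\|}r,\qquad \int_0^1r^\gamma\|P_rg\|_t\,dr\le C\sqrt{\frac{\Lambda_n}n}\,\|g\|.$$

*(b) The operator $G_t=B_{t+1}-B_t$ satisfies $0\preceq G_t\preceq B_t$ and $\mathrm E_tG_t\preceq(4/n)B_t$.*

**Proof.** (a) The projection $P_r$ commutes with $A_t$, which gives the first inequality. By (11), $\|P_rg\|_t\le\sqrt{2/n}\,\|B^{-1}P_rg\|$. This gives the second inequality, and the third when $\gamma>0$.

For $\gamma=0$, put $r_0=(n+2)^{-1/2}$, so that $B\succeq r_0$. The spectral theorem gives $\int_0^1r\|B^{-1}P_rg\|^2dr=\|g\|^2/2$. Split the integral at $r_0$ and apply the Cauchy–Schwarz inequality above $r_0$:

$$\int_0^1\|B^{-1}P_rg\|\,dr\le\|g\|+\{\log(1/r_0)\}^{1/2}\|g\|.$$

(b) For $s\ge0$ put $N=(A_t+s)^{-1}$. Then $\langle x,Nx\rangle\le1/2$, and

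$$0\preceq(A_{t+1}+s)^{-1}-N=\frac{Nx\otimes Nx}{1-\langle x,Nx\rangle}\preceq2\,Nx\otimes Nx\preceq N.$$

Also $\mathrm E_t(Nx\otimes Nx)\preceq(2/n)NA_tN\preceq(2/n)N$. Integrate these bounds using $A^{-1/2}=\pi^{-1}\int_0^\infty(A+s)^{-1}s^{-1/2}ds$. ∎

**Lemma A.3.** *The variable $S=\sum_t|w_t|D_t^2$ satisfies $\mathrm ES^2\le C\,\mathrm E\Omega$.*

**Proof.** Since $\Pi$ is a contraction, $\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2u_t^2\psi(\hat\varepsilon_t)D_t+u_t^4$. Equivalently,

$$|w_t|\psi(\hat\varepsilon_t)D_t\le\frac{\sqrt{\Omega_t}}2\big(\|\Delta_t\|^2-\|\Delta_{t+1}\|^2\big)+\frac{w_t^2}{2\sqrt{\Omega_t}}.$$

The sequence $\Omega_t$ increases, $\|\Delta_t\|^2\le4$, and

$$\sum_t|w_t|u_t^2=\sum_tw_t^2/\sqrt{\Omega_t}\le2\sqrt\Omega. \tag{13}$$

Summation by parts therefore gives $\sum_t|w_t|\psi(\hat\varepsilon_t)D_t\le3\sqrt\Omega$.

By Lemma A.1(a), $cS\le3\sqrt\Omega+|M|$, where $M=\sum_t|w_t|D_t\{\psi(\hat\varepsilon_t)-\mathrm E_t^*\psi(\hat\varepsilon_t)\}$. This is a sum of martingale differences, and $\mathrm EM^2\le4\,\mathrm E\Omega$. ∎

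**Lemma A.4.** *There is $\eta>0$, depending only on $c_0,c_1,c_2$, for which*

$$\mathrm E\Omega\le C,\qquad \frac1m\sum_{t=1}^m\mathrm E\|v_{t+1}\|^2\le C.$$

**Proof.** Put

$$V_t=\langle v_t,B_tv_t\rangle,\quad \varrho_t=v_{t+1}-v_t,\quad d_t=2\langle B_tv_t,\varrho_t\rangle,\quad \chi_t=\langle\varrho_t,B_t\varrho_t\rangle,$$

and let $\mathsf W=\mathrm E\Omega=1+\sum_t\mathrm E\sigma_t^2$. Write $B_{t+1}=B_t+G_t$ and use $0\preceq G_t\preceq B_t$ to obtain

$$V_{t+1}\le V_t+d_t+3\chi_t+2\langle v_t,G_tv_t\rangle. \tag{14}$$

*One-step bounds.* By Lemma A.1(b), $r\,\mathrm E^*k(\max\{r,u\})^2\le C$ for every eigenvalue $r$ of $B$. Thus $\mathrm E^*(BH^2)\preceq C$, and

$$\mathrm E_t\chi_t\le C(\sigma_t^2+1/n). \tag{15}$$

Let $g=\eta B_tv_t$. Then $w=\langle g,x\rangle$, $\sigma_t=\|g\|_t$ and $\eta d_t/2=a_{(t)}w-w\langle Hx,g\rangle$. By (12) and Lemmas A.1(c) and A.2(a),

$$\big|\mathrm E_t\{w\langle Hx,g\rangle\}-\mathrm E_t\{w^2k(u)\}\big|\le c_2\delta\int_0^1\sigma_t\|P_rg\|_t\,dr\le c_2\delta\sigma_t^2.$$

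By Lemma A.1(b), $c_0-c_2\delta-c_2|D|\le\mathrm E^*k(u)\le c_1$. We also have

$$2c_2\delta\le\frac{c_0}4,\qquad c_2|D|\le\frac{c_0}4+\frac{c_2^2D^2}{c_0},\qquad \mathrm E_t|a_{(t)}w|\le\frac{c_0\sigma_t^2}4+\frac2{c_0n}.$$

Combining these bounds,

$$\eta\,\mathrm E_td_t\le-\frac{c_0}2\sigma_t^2+\frac Cn+C\,\mathrm E_t(w_t^2D_t^2),\qquad \eta\,|\mathrm E_td_t|\le C(\sigma_t^2+1/n). \tag{16}$$

*A maximal bound.* Put $\varsigma=1+8/n$, so that $\varsigma^{m+1}\le e^8$. By (14) and Lemma A.2(b),

$$\mathrm EV_{t+1}\le\varsigma\,\mathrm EV_t+\mathrm E(d_t+3\chi_t). \tag{17}$$

With (15) and the second part of (16), this gives $\max_t\mathrm EV_t\le C\mathsf W/\eta$. Consequently

$$\mathrm E\sum_t\big\{|\mathrm E_td_t|+3\chi_t+2\langle v_t,G_tv_t\rangle\big\}\le C\mathsf W/\eta.$$

Let $V^*=\max_tV_t$. The inequality of Davis (1970) bounds the expected maximum of a martingale by an absolute constant times the expected square root of its sum of squared increments. Apply it to the increments $d_t-\mathrm E_td_t$, and sum (14). Since $d_t^2\le4V_t\chi_t$,

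$$\mathrm EV^*\le C\mathsf W/\eta+C\,\mathrm E\Big(\sum_td_t^2\Big)^{1/2}\le C\mathsf W/\eta+C(\mathsf W\,\mathrm EV^*)^{1/2}.$$

Hence $\mathrm EV^*\le C\mathsf W/\eta$.

*Choice of $\eta$.* We have $|w_t|\le\eta\sqrt{V_t}$. By Lemma A.3,

$$\mathrm E\sum_tw_t^2D_t^2\le\eta\,(\mathrm EV^*)^{1/2}(\mathrm ES^2)^{1/2}\le C\sqrt\eta\,\mathsf W.$$

Since $V_1=0$ and $V_{m+2}\ge0$, (17) implies $\sum_t\varsigma^{-t}\mathrm E(d_t+3\chi_t)\ge0$. Multiply by $\eta$, and insert (15) and the first part of (16):

$$\tfrac12c_0e^{-8}(\mathsf W-1)\le C+C\sqrt\eta\,\mathsf W.$$

Fix $\eta$ so small that the last term is at most $c_0e^{-8}\mathsf W/4$. Then $\mathsf W\le C$.

Finally, by (11),

$$\|v_t\|^2=\eta^{-2}\langle g,A_tg\rangle\le2V_t+n\eta^{-2}\sigma_t^2.$$

Average over $t=2,\dots,m+1$ and use $n\le3m$. ∎

**Proof of Theorem 1.** Write $L=L(a)$. The definitions of $v_t$ and $\hat S_t$, together with (12), give

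$$\hat S_t-\frac tnL=\Big\{\sum_{s\le t}a_{(s)}Q_{i_s}-\frac tnL\Big\}-\langle v_{t+1},\vartheta\rangle+\sum_{s\le t}\zeta_s-\sum_{s\le t}\tilde\zeta_s, \tag{18}$$

where

$$\zeta=w\{\psi(\hat\varepsilon)-k(u)D\},\qquad \tilde\zeta=w\int_u^1\dot k(r)\langle x,P_r\Delta\rangle\,dr.$$

The term in braces is a centred sum sampled without replacement. Its variance is at most $(t/n)\sum_ia_i^2Q_i^2\le1$. The second term is controlled, on average over $t$, by Lemma A.4.

For the third term, Lemma A.1 gives

$$|\mathrm E^*\zeta|\le c_2|w|(D^2+u|D|)\le C|w|(D^2+u^2),\qquad \mathrm E^*\zeta^2\le2w^2+Cw^2D^2/u.$$

By (13), $\sum_t|\mathrm E_t^*\zeta_t|\le C(S+\sqrt\Omega)$. Since $w_t^2/u_t=|w_t|u_t\sqrt{\Omega_t}\le|w_t|\sqrt\Omega$, we also have $\sum_t\mathrm E\zeta_t^2\le C\,\mathrm E(\Omega+S\sqrt\Omega)$. The variables $\zeta_t-\mathrm E_t^*\zeta_t$ are martingale differences. Lemmas A.3 and A.4 therefore give $\mathrm E(\sum_{s\le t}\zeta_s)^2\le C$.

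For the fourth term, Lemmas A.1(c) and A.2(a) give

$$|\mathrm E_t\tilde\zeta_t|\le c_2\sigma_t\int_0^1r^\gamma\|P_r\Delta_t\|_t\,dr\le C\sigma_t\sqrt{\Lambda_n/n}.$$

Thus $\mathrm E(\sum_t|\mathrm E_t\tilde\zeta_t|)^2\le C\Lambda_n\sum_t\mathrm E\sigma_t^2\le C\Lambda_n$.

Next, $P_r=0$ for $r\ge2^{-1/2}$. If $u_t\le r<2^{-1/2}$, the identity $w_t^2=u_t^4(\Omega_{t-1}+w_t^2)$ implies $w_t^2\le2r^4\Omega_{t-1}$. Minkowski's inequality and Lemmas A.1(c) and A.2(a) now give

$$(\mathrm E_t\tilde\zeta_t^2)^{1/2}\le C\int_0^1r^{-3/2}\,r^2\,\Omega_{t-1}^{1/2}\,\|P_r\Delta_t\|_t\,dr\le C\sqrt{\frac{\Omega_{t-1}}n}\int_0^1r^{-1/2}dr.$$

Hence $\sum_t\mathrm E\tilde\zeta_t^2\le C$. Centring by $\mathrm E_t\tilde\zeta_t$, we obtain $\mathrm E(\sum_{s\le t}\tilde\zeta_s)^2\le C\Lambda_n$.

By (3),

$$\hat L(a)-L=\frac{2n}{m+1}\cdot\frac1m\sum_{t=1}^m\Big(\hat S_t-\frac tnL\Big),$$

and $2n/(m+1)\le4$. Jensen's inequality and the four bounds above prove (6). ∎

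**Lemma A.5.** *Suppose that $\sum_{j=1}^Jz_j\vartheta^j\in\Theta$ for all $z\in[-1,1]^J$. Define $J\times J$ matrices by $\mathcal I_{jk}=\int Q_{\vartheta^j}Q_{\vartheta^k}d\mu$ and $\mathcal T_{jk}=\langle T\vartheta^j,T\vartheta^k\rangle$. Then*

$$\mathcal R_N\ge\operatorname{tr}\{\mathcal T(\mathcal I+\pi^2)^{-1}\}.$$

**Proof.** Give the $z_j$ independent priors with density $\cos^2(\pi z/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. The Gaussian sample has information matrix $\mathcal I$ for $z$. By the van Trees inequality (Gill and Levit, 1995), every estimator of $b^Tz$ has Bayes risk at least $b^T(\mathcal I+\pi^2)^{-1}b$. Sum this bound over the coordinates of $\mathbb K$. ∎

**Proof of Theorem 2.** (i) Condition on the design and apply Theorem 1 to each $a^l$. Since $\sum_l|a^l|^2=\int\|a\|^2d\mu_n$, the conditional risk is at most $C\Lambda_n\mathcal L(\mu_n)$. This proves (i) for a fixed design.

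For a random design, take any $a\in L^2(P;\mathbb K)$. Then

$$\int aQ_\vartheta\,d(\mu_n-nP)=\Big\{\int a\otimes x\,d(\mu_n-nP)\Big\}\vartheta.$$

The operator in braces is a sum of $n$ independent centred terms. Its expected squared Hilbert–Schmidt norm is at most $Cn\,\mathrm E\|a(W)\|^2$. By C2, it follows that $\mathrm E\mathcal L(\mu_n)\le C\mathcal L(nP)$.

(ii) We use the minimax theorem of Fan (1953). It allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, provided the function is convex and lower semicontinuous in the first variable and concave in the second. Closed balls of $L^2(\mu;\mathbb K)$ are weakly compact.

In case (a), Lemma A.5 with $J=1$ gives $\mathcal R_N\ge\omega^2/(1+\pi^2)$. Scaling $\vartheta$ towards zero shows that $T\vartheta\le\omega(1+\|Q_\vartheta\|_{L^2(\mu)})$ on $\Theta$. Hence

$$\sup_{\vartheta\in\Theta}\ \min_{\|a\|_{L^2(\mu)}\le\omega}\Big(T\vartheta-\int aQ_\vartheta\,d\mu\Big)\le\omega.$$

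Exchanging the two operations and using the symmetry of $\Theta$ gives $\mathcal L(\mu)\le2\omega^2$.

In case (b), work in the Hilbert space whose unit ball is $\Theta$. Let $\Sigma$ range over the convex set of nonnegative finite-rank operators with trace at most one. Write $\Sigma=\sum_j\vartheta^j\otimes\vartheta^j$ with orthogonal $\vartheta^j$, and put

$$\Psi(a,\Sigma)=\sum_j\Big\|T\vartheta^j-\int aQ_{\vartheta^j}d\mu\Big\|^2+\int\|a\|^2d\mu.$$

This function is affine in $\Sigma$, and its supremum over $\Sigma$ is the objective in (4). Comparison with $a=0$ shows that all minimizations may be restricted to $\int\|a\|^2d\mu\le\sup_\Theta\|T\vartheta\|^2$. Exchanging the operations and solving the resulting ridge problem gives

$$\mathcal L(\mu)=\sup_\Sigma\min_a\Psi(a,\Sigma)=\sup_\Sigma\operatorname{tr}\{\mathcal T(\mathcal I+1)^{-1}\}.$$

The $\vartheta^j$ satisfy the hypothesis of Lemma A.5, so $\mathcal L(\mu)\le\pi^2\mathcal R_N$.

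In both cases $\mathcal R_N\le\mathcal R$, because the normal errors satisfy C3. Part (i) completes the proof. ∎

In the next proofs, $K_h(u)=h^{-1}K\{(u-u_0)/h\}$, where $K$ is a smooth compactly supported kernel of order greater than $q$. For small $h$ and $\alpha_k$ in a Hölder ball of order $q$,

$$|\alpha_k(u_0)-\langle K_h,\alpha_k\rangle|\le Ch^q,\qquad \|K_h\|_{L^1}\le C,\qquad \|K_h\|_{(r)}\le C_rh^{-r-1/2}\quad(r\ge0). \tag{19}$$

The last bound holds because integration by parts gives $|\langle K_h,e_j\rangle|\le C_N(1+jh)^{-N}$ for every $N$.

**Proof of Corollary 1.** (i) If $\vartheta\in\Theta$ and $n\,\mathrm EQ_\vartheta^2\le1$, then $\|\alpha_k\|_{L^2}\le Cn^{-1/2}$. By (19), $\omega\le C\{h^q+(nh)^{-1/2}\}$. Take $h\asymp n^{-1/(2q+1)}$ and apply Theorem 2.

(ii) We have $\langle\beta,\phi_j\rangle^2\le C\lambda_j^{-1}\mathrm EQ_\vartheta^2$. By the Riesz theorem there are $g_j\in L^2(P)$ with $\mathrm E(g_jQ_\vartheta)=\langle\beta,\phi_j\rangle$ and $\mathrm Eg_j^2\le C/\lambda_j$. The choice $a=n^{-1}\sum_{j\le J}g_j\phi_j$ in (4) gives

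$$\mathcal L(nP)\le C(J^{1-2\beta_2}+J^{1+\beta_1}/n).$$

Take $J\asymp n^{1/(\beta_1+2\beta_2)}$. ∎

**Proof of Proposition 1.** With normal errors, the sample mean plus $z_\tau$ has risk $1/n$.

For the lower bound, let $F$ be the $N(-z_\tau,1)$ distribution function. Put $\rho=c'n^{-q}$ and $p_\pm=1/2\pm\epsilon$, with $c'$ and $\epsilon$ small and fixed. Let $\chi$ be an affine function times a fixed smooth cutoff, supported in $[-1,1]$ and equal to one near zero. Choose the affine function so that

$$\chi(\rho)=p_+\{\tau-F(\rho)\},\qquad \chi(-\rho)=p_-\{F(-\rho)-\tau\}.$$

Its slope is $O(\epsilon+\rho)$ and its intercept is $O(\rho)$. For small $\epsilon$ and large $n$, the functions $F_\pm=F\pm\chi/p_\pm$ are therefore distribution functions with $\tau$th quantiles $\pm\rho$. Centred at those quantiles, they satisfy C3. Moreover $p_+F_++p_-F_-=F$.

Independently for each $i$, set $\alpha_0(U_i)=\pm\rho$ with probability $p_\pm$, and draw $Y_i$ from the corresponding $F_\pm$. For small $c'$, the linear interpolant of these values lies in the Hölder ball. Under this prior the data have law $F^{\otimes n}$, exactly as when $\alpha_0=0$ with normal errors. The target has mean $2\epsilon\rho$ under the prior and equals zero when $\alpha_0=0$. If an estimator has mean $b$ under $F^{\otimes n}$, its two risks sum to at least $b^2+(b-2\epsilon\rho)^2\ge2\epsilon^2\rho^2$. ∎

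**Proof of Theorem 3.** Conditions C1 and C2 hold. Put $\theta_j=\langle\alpha_1,e_j\rangle$ and $\theta_j'=j^{-\kappa}\langle\beta,\phi_j\rangle$. The slope constraint becomes $\sum j^{2\bar s}\theta_j'^2\le1$, and $\|\beta\|^2=\sum j^{2\kappa}\theta_j'^2$. Also

$$Q_\vartheta=\alpha_0(U)+\sum_j(\theta_j+\theta_j')Xe_j(U)+\sum_jj^{-d}\theta_j'\xi_j. \tag{20}$$

The functions $Xe_j(U)$ and $\xi_j$ form an orthonormal system, and they are orthogonal to $\alpha_0(U)$.

(i) Use linear combinations of these functions as weights in (4). By (20), $\mathcal L(nP)$ is at most the worst-case risk of any linear estimator based on independent observations

$$y_j\sim N(\theta_j+\theta_j',\,1/n),\qquad y_j'\sim N(\theta_j',\,j^{2d}/n).$$

Choose integers $J_3\le\min(J_1,J_2)$ with

$$J_1\asymp n^{1/(2q+1)},\qquad J_2\asymp n^{1/(2\bar s+1)},\qquad J_3\asymp n^{1/(2q^*+2d+1)}.$$

If $\bar s\ge q$, take

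$$\hat\theta_j=y_j1\{j\le J_1\}-y_j'1\{j\le J_3\},\qquad \hat\theta_j'=y_j'1\{j\le J_3\}.$$

If $\bar s<q$, take

$$\hat\theta_j=(y_j-y_j')1\{j\le J_3\},\qquad \hat\theta_j'=y_j'1\{j\le J_3\}+y_j1\{J_3<j\le J_2\}.$$

In both cases the risk for $\alpha_1$ is at most a constant times

$$J_1^{-2q}+J_3^{-2q^*}+(J_1+J_3^{2d+1})/n,$$

and the risk for $\beta$ is at most a constant times

$$J_2^{-2s}+J_3^{2\kappa-2q^*}+(J_2^{2\kappa+1}+J_3^{2\kappa+2d+1})/n.$$

Theorem 2(i) gives the upper bounds in (9).

For the lower bounds, apply Lemma A.5 to vectors $\vartheta^j$, $J<j\le2J$, whose only nonzero coordinates are $(\theta_j,\theta_j')$. Use in turn

$$cJ^{-q-1/2}(1,0)\ \text{with }J=J_1,\qquad cJ^{-\bar s-1/2}(0,1)\ \text{with }J=J_2,\qquad cJ^{-q^*-1/2}(1,-1)\ \text{with }J=J_3.$$

For small $c$ the hypothesis of the lemma holds. By (20), $\mathcal I$ is diagonal with bounded entries. For the target $\alpha_1$, the first and third choices give $\operatorname{tr}\mathcal T\asymp J_1^{-2q}$ and $J_3^{-2q^*}$. For $\beta$, the second and third give $J_2^{-2s}$ and $J_3^{2\kappa-2q^*}$. This proves (9).

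(ii) By Theorem 2, it suffices to find the order of $\omega$. Let $\vartheta\in\Theta$ with $n\,\mathrm EQ_\vartheta^2\le1$, and put $b=\sum_j\theta_j'e_j$. By (20),

$$\|\alpha_1+b\|_{L^2}\le n^{-1/2},\qquad \|b\|_{(-d)}\le n^{-1/2},\qquad \|b\|_{(\bar s)}\le1.$$

Thus $\|\alpha_1\|_{(-d)}\le2n^{-1/2}$, and (19) gives $|\alpha_1(u_0)|\le C\{h^q+(nh^{2d+1})^{-1/2}\}$. Optimizing over $h$ proves the upper bound when $q\ge\bar s-1/2$.

Otherwise, use (19) in the form $|\alpha_1(u_0)|\le C\{h^q+(nh)^{-1/2}+\|b\|_\infty\}$. Splitting the series for $b$ at $J$ gives

$$\|b\|_\infty\le C\big(J^{d+1/2}n^{-1/2}+J^{1/2-\bar s}\big).$$

Optimizing over $h$ and $J$ proves the upper bound in this case.

For the lower bound, let $g=\rho J^{-1}\sum_{J<j\le2J}e_j(u_0)e_j$. For large $J$ we have $g(u_0)\asymp\rho$, $\|g\|_\infty\le2\rho$, and $\|g\|_{(r)}^2\le C_r\rho^2J^{2r-1}$ for every real $r$. By Bernstein's inequality for trigonometric polynomials, the Hölder norm of $g$ is at most $C\rho J^q$.

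Take $\alpha_0=0$, and make two choices:

- $(\alpha_1,b)=(g,0)$, with $\rho=cJ^{-q}$ and $J^{2q+1}\asymp n$;
- $(\alpha_1,b)=(g,-g)$, with $\rho=cJ^{-q^\circ}$ and $J^{2q^\circ+2d+1}\asymp n$.

For small $c$, both lie in $\Theta$ and satisfy $n\,\mathrm EQ_\vartheta^2\le1$. They give the two terms of (10). ∎
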